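# A SHORT PROOF OF THE EFROMOVICH–LOW THEOREM ON ADAPTIVE ESTIMATION OF THE INTEGRATED SQUARED DERIVATIVE OF A DENSITY

Claude

*Autonomous unpublished manuscript*

Efromovich and Low studied estimation, under squared error loss, of the integrated squared $k$th derivative of a periodic density on $[0,1]$ with unknown Lipschitz order. They showed that one projection estimator is efficient for all orders above $2k+1/4$. They also showed that efficiency for one such order excludes the minimax rate for every order in $(k,2k+1/4]$, with a logarithmic loss below the endpoint.

We give a short, self-contained proof of both results. The two impossibility statements, at the endpoint and below it, follow by substitution from one finite-sample inequality. That inequality is obtained from the triangle and Cauchy–Schwarz inequalities and a one-line average over signs.

*Key words and phrases.* Quadratic functional, adaptation, superefficiency.

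## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$. For $\beta>0$ and $p=\lfloor\beta\rfloor$, let $\mathscr L(\beta)$ consist of the $p$ times differentiable densities such that $f^{(l)}(0)=f^{(l)}(1)$ for $0\le l\le p$ and

$$|f^{(p)}(x)-f^{(p)}(y)|\le |x-y|^{\beta-p},\qquad 0\le x<y\le1 .$$

Each of these classes contains the uniform density $f_0\equiv1$. Fix an integer $k\ge0$. The quantity to be estimated and the risk of an estimator $\hat\theta_n$ are

$$\theta_k(f)=\int_0^1[f^{(k)}(x)]^2\,dx,\qquad R_n(f)=E_f\big(\hat\theta_n-\theta_k(f)\big)^2 .$$

For known smoothness, Bickel and Ritov (1988) found two regimes. If $\beta>2k+1/4$, an estimator can be *efficient* over $\mathscr L(\beta)$, in the sense that

$$\lim_{n\to\infty}\ \sup_{f\in\mathscr L(\beta)}\big[nR_n(f)-4\operatorname{Var}_f f^{(2k)}(X_1)\big]=0. \tag{1.1}$$

If $k<\beta\le2k+1/4$, the best rate for the maximal risk is $n^{-8(\beta-k)/(4\beta+1)}$. They conjectured that the same performance is attainable without knowing $\beta$. Efromovich and Low (1996) proved that this holds within the first regime, but that no estimator can be optimal in both.

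Their lower bounds quote the constrained risk inequality of Brown and Low (1996) and computations of Ingster (1986). Their upper bound quotes an inequality of Lorentz type and refers to Efromovich (1985) for the variance calculation. Later proofs of related lower bounds, which are designed to cover other functionals, use more general tools. Mukherjee, Tchetgen Tchetgen and Robins (2015) apply a constrained risk inequality for two priors. Liu, Mukherjee, Robins and Tchetgen Tchetgen (2016) bound the divergence between two mixtures of product measures. Cleanthous, Georgiadis and Lepski (2024) prove an abstract asymptotic bound for a weighted sum of two risks.

Section 2 proves the results of Efromovich and Low without invoking any of these theorems. The main simplification is the finite-sample inequality (2.4), which holds for every estimator and has a free parameter $t$. The alternatives are constructed and tuned only once, and no auxiliary sequence has to be fitted to the estimator at the critical smoothness. One lower bound follows by keeping $t$ fixed, and the other by taking $t$ proportional to $\ln n$.

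The gain is one of economy, and the individual devices are not new. The signed bumps are Ingster's and are also used by Efromovich and Low. The average (2.8) is the standard second-moment calculation; see Ingster and Suslina (2003). Using the triangle and Cauchy–Schwarz inequalities as in (2.9) is the idea behind Duchi and Ruan's (2018) version of the Brown–Low inequality. For the upper bound we use Hoeffding's (1948) count of covariances and Bernstein's classical translation argument for Fourier coefficients. See Laurent (1996) and Giné and Nickl (2008) for related efficient estimators.

## 2. Main result

We begin with the regular case. Put $\varphi_0=1$, $\varphi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$ and $\varphi_{2j}(x)=\sqrt2\cos(2\pi jx)$, and let $\omega_j=2\pi\lceil j/2\rceil$ be the frequency of $\varphi_j$. For $n\ge2$ and an integer $N\ge1$, define

$$\tilde\theta_n=\binom n2^{-1}\sum_{l<s}K(X_l,X_s),\qquad K(x,y)=\sum_{j=0}^N\omega_j^{2k}\varphi_j(x)\varphi_j(y),$$

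with $0^0=1$. For $N=\lfloor n^{1/(4k+1)}/\ln n\rfloor$ this is the estimator of Efromovich and Low. (Their printed weight $(2\pi j)^{2k}$ must be read as $\omega_j^{2k}$.)

Let $\beta>2k$ and $\gamma=\min(\beta-2k,1)$. We show that for all $f\in\mathscr L(\beta)$ the risk of $\tilde\theta_n$ satisfies

$$\big|nR_n(f)-4\operatorname{Var}_ff^{(2k)}(X_1)\big|\le C\Big(nN^{-4k-4\gamma}+n^{-1}N^{4k+1}+N^{-\gamma}\Big), \tag{2.1}$$

where $C$ denotes constants depending only on $k$. With the above choice of $N$, all three terms tend to zero when $\gamma>1/4$. Hence *this one estimator satisfies* (1.1) *for every* $\beta>2k+1/4$.

To prove (2.1), note that $f^{(p)}$ has oscillation at most $1$, and that each of $f',\dots,f^{(p)}$ has a zero by Rolle's theorem. Descending from $l=p$, we get $|f^{(l)}|\le1$ for $1\le l\le p$, and then $f\le2$. So $u=(-1)^kf^{(2k)}$ has oscillation at most $1$, and its periodic extension satisfies $|u(x+y)-u(x)|\le2y^\gamma$ for $0\le y\le1$.

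Write $c_j=\int f\varphi_j$. Integration by parts shows that $u$ has Fourier coefficients $u_j=\omega_j^{2k}c_j$ and that $\theta_k(f)=\int uf=\sum_j u_jc_j$. By Parseval's identity,

$$\sum_j2(1-\cos\omega_jy)\,u_j^2=\int_0^1[u(x+y)-u(x)]^2\,dx\le4y^{2\gamma}.$$

Average this over $0\le y\le1/N$. For $j>N$ the average of $\cos\omega_jy$ is at most $N/\omega_j<1/2$, so

$$\sum_{j>N}u_j^2\le4N^{-2\gamma}. \tag{2.2}$$

The absolute bias of $\tilde\theta_n$ is therefore $\sum_{j>N}\omega_j^{-2k}u_j^2\le4N^{-2k-2\gamma}$. This accounts for the first term of (2.1).

Let $V=\operatorname{Var}_fK(X_1,X_2)$, and let $W$ be the variance of $E_f[K(X_1,X_2)\mid X_1]=\sum_{j\le N}u_j\varphi_j(X_1)$. A pair $\{l,s\}$ meets $2(n-2)$ other pairs, each contributing covariance $W$, while disjoint pairs contribute nothing. Thus

$$n\operatorname{Var}_f\tilde\theta_n=n\binom n2^{-1}\big[V+2(n-2)W\big]=4W+\frac{2V-4W}{n-1}. \tag{2.3}$$

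Since $f\le2$, we have $W\le V\le4\iint K^2\le CN^{4k+1}$, which accounts for the second term. Finally, by (2.2), $\sqrt W$ differs by at most $\sqrt8\,N^{-\gamma}$ from the standard deviation of $u(X_1)$, which is at most $1$. Hence $|W-\operatorname{Var}_fu(X_1)|\le CN^{-\gamma}$, and (2.1) follows.

We now turn to the lower bounds, in which $R_n$ is the risk of an arbitrary estimator $\hat\theta_n$.

**PROPOSITION.** *Let $\alpha>k$ and $r=4(\alpha-k)/(4\alpha+1)$. There is a constant $c=c(k,\alpha)>0$ such that, for every $n$, every estimator and every $0<t\le n^2$,*

$$\sup_{f\in\mathscr L(\alpha)}R_n(f)+e^tR_n(f_0)\ \ge\ c\,(t/n^2)^r. \tag{2.4}$$

*This has the following two consequences.*

(i) *If $nR_n(f_0)\to0$, in particular if* (1.1) *holds for some $\beta>2k+1/4$, then*

$$\lim_{n\to\infty}\ \sup_{f\in\mathscr L(2k+1/4)}nR_n(f)=\infty. \tag{2.5}$$

(ii) *If $nR_n(f_0)=O(1)$, in particular if $\sup_{f\in\mathscr L(\beta)}nR_n(f)=O(1)$ for some $\beta>2k+1/4$, then for every $k<\alpha<2k+1/4$,*

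$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr L(\alpha)}\big(n^2/\ln n\big)^{4(\alpha-k)/(4\alpha+1)}R_n(f)>0. \tag{2.6}$$

Parts (i) and (ii) contain the two assertions of the Proposition of Efromovich and Low. In (i), condition (1.1) implies $nR_n(f_0)\to0$ because $f_0^{(2k)}$ is constant.

To prove the proposition, put $p=\lfloor\alpha\rfloor$. Fix a nonzero smooth function $h$ with compact support in $(0,1)$ and $\int h=0$, scaled so that $|h^{(l)}|\le1/2$ for $0\le l\le p+1$. Let $v=\lceil(n^2/t)^{1/(4\alpha+1)}\rceil$, and for $a\in\{-1,1\}^v$ set

$$g_a(x)=\sum_{i=0}^{v-1}a_ih(x-i),\qquad f_a(x)=1+v^{-\alpha}g_a(vx).$$

Each $f_a$ is a density equal to $1$ near both endpoints. The bumps have disjoint supports, so for $x\ne y$,

$$|g_a^{(p)}(x)-g_a^{(p)}(y)|\le\min(1,|x-y|)\le|x-y|^{\alpha-p}.$$

The rescaling preserves this Hölder bound, and thus $f_a\in\mathscr L(\alpha)$. A change of variable, together with $\int h=0$, gives

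$$\theta_k(f_a)-\theta_k(f_0)=\Delta,\qquad \int_0^1 f_af_b=1+\tau\sum_ia_ib_i, \tag{2.7}$$

where $\Delta=v^{-2(\alpha-k)}\int(h^{(k)})^2>0$ and $\tau=v^{-2\alpha-1}\int h^2$.

Write $\operatorname{Ave}$ for the uniform average over sign vectors, and let $L(x_1,\dots,x_n)=\operatorname{Ave}_a\prod_lf_a(x_l)$. By (2.7) and the inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,

$$\int L^2=\operatorname*{Ave}_{a,b}\Big(\int f_af_b\Big)^n\le\operatorname*{Ave}_{a,b}\prod_ie^{n\tau a_ib_i}=(\cosh n\tau)^v\le e^{n^2v^{-4\alpha-1}}\le e^t. \tag{2.8}$$

Now $\Delta\le|\hat\theta_n-\theta_k(f_a)|+|\hat\theta_n-\theta_k(f_0)|$. Take the expectation under $f_a$, average over $a$, and apply Cauchy–Schwarz to each term. Since the law of the sample under $f_0$ is Lebesgue measure on $[0,1]^n$, we get

$$\Delta\le\max_a\sqrt{R_n(f_a)}+\int|\hat\theta_n-\theta_k(f_0)|\,L\le\max_a\sqrt{R_n(f_a)}+\sqrt{e^tR_n(f_0)}. \tag{2.9}$$

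The left side of (2.4) is therefore at least $\Delta^2/2$. Because $t\le n^2$, we have $v\le2(n^2/t)^{1/(4\alpha+1)}$, and (2.4) follows.

If $\alpha=2k+1/4$, then $r=1/2$. Multiply (2.4) by $n$ and let $n\to\infty$ with $t$ fixed. Under the hypothesis of (i), this gives $\liminf_n\sup_{f\in\mathscr L(\alpha)}nR_n(f)\ge c\sqrt t$. Since $t$ is arbitrary, (2.5) holds.

If $k<\alpha<2k+1/4$, then $0<r<1/2$, and we take $t=(1-2r)\ln n$. Under the hypothesis of (ii), $e^tR_n(f_0)=O(n^{-2r})=o\big((\ln n/n^2)^r\big)$. Hence the lower limit in (2.6) is at least $c(1-2r)^r>0$. ∎

## REFERENCES

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

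CLEANTHOUS, G., GEORGIADIS, A. G. and LEPSKI, O. V. (2024). Adaptive estimation of $\mathbb L_2$-norm of a probability density and related topics I. Lower bounds. arXiv:2405.16515.

DUCHI, J. C. and RUAN, F. (2018). A constrained risk inequality for general losses. arXiv:1804.08116.

EFROMOVICH, S. (1985). Nonparametric estimation of a density with unknown smoothness. *Theory Probab. Appl.* **30** 557–568.

EFROMOVICH, S. and LOW, M. (1996). On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.* **24** 682–686.

GINÉ, E. and NICKL, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

INGSTER, YU. I. (1986). On minimax testing of statistical hypotheses for probability distributions in $L_p$. *Theory Probab. Appl.* **31** 384–389.

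INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

LAURENT, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** 659–681.

LIU, L., MUKHERJEE, R., ROBINS, J. and TCHETGEN TCHETGEN, E. (2016). Adaptive estimation of nonparametric functionals. arXiv:1608.01364.

MUKHERJEE, R., TCHETGEN TCHETGEN, E. and ROBINS, J. (2015). Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.
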